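\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eR}{\overline{\mathbb{R}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\iv}[2]{[\![#1:#2]\!]}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\spn}{span}

\title{Characteristics of discrete-time convex Bolza problems\\
without qualification conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deride, Hermosilla and Solla showed that, if a discrete-time convex Bolza
problem in $\R^n$ and its dual are both strictly feasible, then every
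subgradient of the value function is carried by a Hamiltonian trajectory. We
remove both hypotheses. We extend the Hamiltonian system to an explicit
semialgebraic phase space $Z_n\supset\R^{2n}$, which depends neither on the
horizon nor on the data. The extended system transports subgradients exactly
for every convex problem, even when there is a duality gap or no minimizer.
For $n\ge2$ the space $Z_n$ has dimension $n(n+1)/2+2$, and we prove that this
is optimal: no semialgebraic characteristic method with a phase space of
smaller dimension, and in particular none on $\R^{2n}$, is exact for all
convex problems. We also identify the Lagrangians whose ordinary Hamiltonian
step is exact for every terminal cost, and we discuss Linear-Quadratic
problems, duality gaps and scenario trees.
\end{abstract}

\section{Introduction}

We consider the discrete-time Bolza problem
\[
\text{Minimize }\sum_{t=\tau+1}^TL_t(x_{t-1},\Delta x_t)+g(x_T)
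\quad\text{subject to } x_\tau=\xi,
\]
where $x_t\in\R^n$, $\Delta x_t=x_t-x_{t-1}$, and the functions $L_t$ and $g$
are convex and may take the value $+\infty$. The optimal value
$\vartheta_\tau(\xi)$ is convex in $\xi$. We ask whether the graph of
$\partial\vartheta_\tau$ can always be recovered from the terminal cost by a
finite-dimensional dynamical system whose step at time $t$ involves only $L_t$.

A description of this kind is called a \emph{characteristic method}. In
continuous time it was obtained by Rockafellar and Wolenski \cite{RocWol00},
and extended to arcs of bounded variation by Hermosilla and Wolenski
\cite{HerWol19}. The discrete-time version is due to Deride, Hermosilla and
Solla \cite[Theorem 3.2]{DHS}, who build on the duality theory of Rockafellar
and Wets \cite{RocWet83}. They prove that a Hamiltonian trajectory satisfying
the transversality condition always produces a subgradient. They obtain the
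converse under two strict feasibility conditions, one on the primal problem
and one on the dual. \'Alvarez, Deride and Hermosilla \cite{ADH} have since
treated stochastic problems. Their converse assumes, among other things,
strict feasibility and the existence of a minimizer. Without such conditions
a smooth value function may have no Hamiltonian characteristic at all; see
Section~\ref{sec:examples}.

Several tools deal with the failure of qualification conditions. Approximate
subgradients and limiting formulas are used in \cite{AnYao,Thi97}, and Seeger
\cite{See96} studies convex dynamic programs without optimal paths. Facial
reduction \cite{BorWol81} restores a qualification condition by changing the
problem. It yields the exact sum and chain rules of Scott \cite{Sco}, and it
also handles unattained values when applied to both the primal and the dual
\cite{LMT}. For a Bolza problem, however, the reduced Lagrangian at time $t$
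depends on the initial time, on the other Lagrangians and on the terminal
cost. It therefore does not define an evolution law.

This paper makes two main contributions. First, we prove the characteristic
method with no qualification condition (Theorem~\ref{thm:main}). A phase point
is now a pair $(x,p)$ together with at most $n$ orthonormal vectors, whatever
the horizon. The step at time $t$ depends only on $L_t$, and between points
with no extra vectors it is the usual Hamiltonian inclusion. Under the
hypotheses of \cite{DHS} the extra vectors are not needed, so
\cite[Theorem 3.2]{DHS} is a special case. Second, we show that the dimension
$n(n+1)/2+2$ of this phase space is, for $n\geq 2$, the smallest possible
among all semialgebraic characteristic methods, Hamiltonian or not
(Theorem~\ref{thm:dim}). Along the way we determine when the ordinary
Hamiltonian step suffices for every terminal cost
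(Proposition~\ref{prop:open}).

The two halves of a phase point come from earlier work. The states are the
astral points of Dud\'ik, Schapire and Telgarsky \cite{DST}, to which we add a
direction of approach because value functions need not be lower
semicontinuous. The costates are the affine extended functions of Waggoner
\cite{Wag}, which express lexicographic separation \cite{MLS87}. The lower
bound adapts the fooling set method of communication complexity \cite{KN97}.
To our knowledge, the joint phase space, its exact evolution law and the
optimal dimension are new.

\subsection{Notation and essentials}

We write $\iv{a}{b}=\{a,\dots,b\}$ and $\eR=[-\infty,+\infty]$. The symbols
$|\cdot|$, $a\cdot b$, $\ri$ and $\delta_S$ denote the Euclidean norm, the
inner product, the relative interior and the indicator of $S$. For
$a\in\R^m$, the notation $a\succ0$ means that $a\ne0$ and that its first
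nonzero entry is positive. This defines the lexicographic order.

Any sum with a term equal to $+\infty$ equals $+\infty$, and $a-b$ stands for
$a+(-b)$. With this convention $\inf(c+h)=c+\inf h$ for all $c\in\eR$. A
function $\varphi:\R^N\to\eR$ is convex if its epigraph is convex, and
$\dom\varphi=\{\varphi<+\infty\}$. Sums of convex functions are convex. So is
the image of a convex function under a linear map $A$,
\[
(A\varphi)(y):=\inf\{\varphi(w)\mid Aw=y\}.
\]
The conjugate, closure and subdifferential of $\varphi$ are $\varphi^*$,
$\cl\varphi$ and $\partial\varphi$. We set $\partial\varphi(x)=\emptyset$
unless $\varphi(x)$ is finite. The two projections of $\R^n\times\R^n$ are
$\pi(y,y')=y$ and $\pi'(y,y')=y'$.

For $a,b,c\in\eR$ we have
\begin{equation}\label{eq:cancel}
a-c>-\infty\ \text{ and }\ b+c>-\infty
\quad\Longrightarrow\quad a+b=(a-c)+(b+c).
\end{equation}
Indeed, both sides are $+\infty$ if $a$ or $b$ is $+\infty$, and otherwise the
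hypothesis forces $c$ to be finite.

We use two facts on semialgebraic sets \cite[Chapter 2]{BCR}. A set defined
from semialgebraic sets by a first-order formula is semialgebraic
(Tarski--Seidenberg), and semialgebraic maps do not increase dimension.

\section{Convex Bolza problems and their phase space}

Fix $T\geq1$. The value function is given by $\vartheta_T=g$ and, for
$\tau\in\iv0{T-1}$, by
\begin{equation}\tag{P}\label{eq:P}
\vartheta_\tau(\xi):=\inf\Big\{\sum_{t=\tau+1}^TL_t(x_{t-1},\Delta x_t)+g(x_T)
\ \Big|\ x_\tau=\xi\Big\}.
\end{equation}
Our only standing assumption is that of \cite{DHS}:
\begin{equation}\tag{A}\label{hyp:A}
L_1,\dots,L_T\text{ and }g\text{ are proper, convex and lower semicontinuous
(l.s.c.).}
\end{equation}
The value functions satisfy the Bellman recursion
\begin{equation}\label{eq:bellman}
\vartheta_{t-1}=\cB_{L_t}\vartheta_t,\qquad
(\cB_L\varphi)(y):=\inf_{y'\in\R^n}\{L(y,y'-y)+\varphi(y')\}.
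\end{equation}
They are convex, but they may fail to be proper or l.s.c.

For comparison, we record the two qualification conditions of \cite{DHS}. By
\cite[Theorem 6.8]{Roc70} they can be written as
\begin{align}
&\exists\{\bar x_t\}_{t=0}^T:\quad \bar x_T\in\ri\dom g,\quad
(\bar x_{t-1},\Delta\bar x_t)\in\ri\dom L_t\quad\forall t\in\iv1T,
\tag{H}\label{hyp:H}\\
&\exists\{\bar p_t\}_{t=0}^T:\quad -\bar p_T\in\ri\dom g^*,\quad
(\Delta\bar p_t,\bar p_t)\in\ri\dom L_t^*\quad\forall t\in\iv1T.
\tag{H$'$}\label{hyp:Hd}
\end{align}
Neither is assumed below unless we say so.

\subsection{Extended states}

Given $k\geq0$ and vectors $d_1,\dots,d_k,x,e\in\R^N$, let
$\bx=\langle d_1,\dots,d_k;x;e\rangle$ be the family of all sets
$C\subset\R^N$ such that
\begin{equation}\label{eq:filter}
\exists\bar\varepsilon>0\ \forall\varepsilon\in(0,\bar\varepsilon)\ \
\exists r_k\ \forall s_k>r_k\ \cdots\ \exists r_1\ \forall s_1>r_1:\quad
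x+\varepsilon e+\sum_{i=1}^ks_id_i\in C.
\end{equation}
We call $\bx$ an \emph{extended state}. It describes the iterated limit in
which first $s_1\to+\infty$, then $s_2\to+\infty$, and so on, and finally
$\varepsilon\downarrow0$. The family $\bx$ is a filter: its members are
nonempty, and it is stable under finite intersections and supersets. If $k=0$
and $e=0$, it consists of the sets containing $x$. We then call it
\emph{ordinary} and identify it with $x$.

Because of the order of the quantifiers, $\bx$ does not change if we
\begin{itemize}
\item multiply $e$ or some $d_j$ by a positive number, or delete a zero $d_j$;
\item add to $d_j$ a linear combination of $d_1,\dots,d_{j-1}$;
\item add to $x$ or to $e$ a linear combination of $d_1,\dots,d_k$.
\end{itemize}
By the Gram--Schmidt process, $\bx$ is therefore given by a \emph{reduced}
list, in which the $d_i$ are orthonormal, $x$ and $e$ are orthogonal to them,
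and $|e|\in\{0,1\}$. The reduced list is unique. Indeed, if $k\ge1$, then
$|y|\to\infty$ and $y/|y|\to d_1$ along $\bx$, and projecting onto $d_1^\perp$
removes $d_1$ from the list. If $k=0$, then $y\to x$ along $\bx$ and $e$ is
the direction of approach.

For a linear map $A$ we set
\[
A\bx:=\{C\mid A^{-1}(C)\in\bx\}=\langle Ad_1,\dots,Ad_k;Ax;Ae\rangle .
\]
Note that $C\in\bx$ implies $A(C)\in A\bx$. By \eqref{eq:filter}, an affine
function that vanishes on a member of $\bx$ vanishes on
\[
M(\bx):=x+\spn\{d_1,\dots,d_k,e\}.
\]
Hence $M(\bx)$ is the smallest affine set belonging to $\bx$.

\begin{dfn}
An extended state $\bx$ \emph{minimizes} $G:\R^N\to\eR$ if $\inf G$ is finite
and $\{G<\inf G+\gamma\}\in\bx$ for every $\gamma>0$.
\end{dfn}

If $\bx$ minimizes two functions, then it minimizes their sum and the infima
add. The next result replaces the existence of optimal trajectories. Its proof
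uses successive reductions along recession directions, as in \cite{DST}.

\begin{prop}\label{prop:lift}
Let $G:\R^N\to\eR$ be convex and $A:\R^N\to\R^n$ linear. An extended state
$\bx$ minimizes $AG$ if and only if $\bx=A\bw$ for some extended state $\bw$
that minimizes $G$.
\end{prop}

\begin{proof}
We have $\inf AG=\inf G$ and $A(\{G<c\})=\{AG<c\}$, which gives sufficiency.

For necessity we may assume $\inf G=0$. Let $(d_1,\dots,d_k;x;e)$ be the
reduced list of $\bx$. Say that a sequence \emph{follows} $\bx$ if its terms
have the form $x+\varepsilon^je+\sum_is_i^jd_i$, with positive coefficients
such that
\[
\varepsilon^j\to0,\qquad s_i^j\to+\infty\ \ (i\le k),\qquad
s_{i+1}^j/s_i^j\to0\ \ (i<k).
\]
For each $j\geq1$, the points $x+\varepsilon e+\sum_is_id_i$ with
$0<\varepsilon<1/j$, $s_k>j$ and $s_i>js_{i+1}$ for $i<k$ form a member of
$\bx$. This member meets $\{AG<1/j\}$. It is therefore enough to prove the
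following claim, which we do by induction on $\dim\dom G$.

\smallskip
\emph{Claim. Let $G\geq0$ be convex and let $\bx$ be an extended state. If
there are $w^j\in\dom G$ such that $G(w^j)\to0$ and $(Aw^j)$ follows $\bx$,
then some $\bw$ with $A\bw=\bx$ minimizes $G$.}
\smallskip

Let $D=\ri\big(\dom G\cap A^{-1}(M(\bx))\big)$ and fix $\bar w\in D$. Replace
$w^j$ by $(1-\lambda_j)w^j+\lambda_j\bar w$ with $0<\lambda_j<1/j$. The new
points lie in $D$, and $G(w^j)\to0$ by convexity. Since $A\bar w\in M(\bx)$, we
can take $\lambda_j$ so small that each coefficient of $Aw^j$ changes by a
factor between $1/2$ and $2$. Then $(Aw^j)$ still follows $\bx$. We may now
replace $G$ by $G+\delta_D$, because both have infimum $0$ and a minimizer of
the latter minimizes the former. Thus $\dom G=D=\ri\dom(\cl G)$, and
$G=\cl G$ on $D$ \cite[Theorem 7.4]{Roc70}.

Suppose first that $(w^j)$ has a bounded subsequence; this covers the case
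$\dim D=0$. Then $k=0$, and we may assume $w^j\to w$, where $Aw=x$ and
$(\cl G)(w)=0$. Let $\bw=\langle\,;w;w^1-w\rangle$. Since
$A(w^1-w)=\varepsilon^1e$, we have $A\bw=\bx$. Since $w^1\in D$,
\cite[Theorem 7.5]{Roc70} gives $G(w+\varepsilon(w^1-w))\to0$ as
$\varepsilon\downarrow0$. So $\bw$ minimizes $G$.

Otherwise we may assume $|w^j|\to\infty$ and $w^j/|w^j|\to b$. Then $(b,0)$ is
a recession direction of the epigraph of $\cl G$ \cite[Theorem 8.2]{Roc70}. For
$w\in D$ and $s\ge0$, the point $w+sb$ is the midpoint of $w$ and
$w+2sb\in\dom(\cl G)$, so it lies in $D$. It follows that $s\mapsto G(w+sb)$
is nonincreasing for every $w\in\R^N$. The function
\[
G_1(w):=\inf_{s\in\R}G(w+sb)=\lim_{s\to+\infty}G(w+sb)
\]
is convex and nonnegative. Its domain $D+\R b$ has the same dimension as $D$.

The vector $Ab=\lim Aw^j/|w^j|$ is zero if $k=0$, and is a nonnegative
multiple of $d_1$ if $k\ge1$. Put
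\[
(c,\bx')=\begin{cases}(b,\ \bx)&\text{if }Ab=0,\\
(A^\top d_1,\ \langle d_2,\dots,d_k;x;e\rangle)&\text{if }Ab\neq0.\end{cases}
\]
In both cases $c\cdot b>0$, so the domain of $G':=G_1+\delta_{c^\perp}$ has
dimension $\dim D-1$. The points
$\tilde w^j=w^j-\frac{c\cdot w^j}{c\cdot b}\,b$ satisfy
$G'(\tilde w^j)\le G(w^j)$. Their images are $Aw^j$ in the first case and
$Aw^j-s_1^jd_1$ in the second, so they follow $\bx'$. By induction, some
$\bw'=\langle b_1,\dots,b_r;w';u\rangle$ with $A\bw'=\bx'$ minimizes $G'$.

Let $\bw=\langle b,b_1,\dots,b_r;w';u\rangle$. By \eqref{eq:filter},
\[
C\in\bw\iff\{w\mid w+sb\in C\text{ for all large }s\}\in\bw'.
\]
For $C=\{G<\gamma\}$ the set on the right is
$\{G_1<\gamma\}\supset\{G'<\gamma\}$, so $\bw$ minimizes $G$. Finally,
$C\in A\bw$ if and only if
$\{y\mid y+sAb\in C\text{ for all large }s\}\in\bx'$. In both cases this says
that $C\in\bx$.
\end{proof}

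\subsection{Extended costates}

\begin{dfn}
The \emph{extended phase space} $Z_n$ is the set of lists
\[
z=(d_1,\dots,d_k;x;e\mid q_1,\dots,q_l;p),\qquad k,l\ge0,
\]
of vectors of $\R^n$ with the following properties. The list
$(d_1,\dots,d_k;x;e)$ is reduced, the $q_i$ are orthonormal and orthogonal to
$d_1,\dots,d_k,e$, and $p$ is orthogonal to the $q_i$. The \emph{state} of $z$
is $\bx_z=\langle d_1,\dots,d_k;x;e\rangle$. Its \emph{costate} is the function
\[
P_z(y):=\begin{cases}+\infty&\text{if }Q_z(y)\succ0,\\
p\cdot(y-x)&\text{if }Q_z(y)=0,\\
-\infty&\text{if }Q_z(y)\prec0,\end{cases}
\qquad\text{where }Q_z(y):=\big(q_i\cdot(y-x)\big)_{i=1}^l .
\]
The costate is \emph{ordinary} if $l=0$. If both the state and the costate are
ordinary, we call $z$ ordinary and write $z=(x,p)$.
\end{dfn}

Orthogonality gives $k+|e|+l\le n$ and shows that $P_z$ is finite on
$M(\bx_z)$. The epigraph of $P_z$ is the convex set
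$\{(y,r)\mid (Q_z(y),\,p\cdot(y-x)-r)\preceq0\}$. Hence $P_z$ is convex, and
so is $-P_z$ by the same argument.

The next result replaces the existence of multipliers. For an ordinary state it
is a form of lexicographic separation \cite{MLS87} and of the reduced sum rule
in \cite{Sco}. The proof is the usual facial reduction argument.

\begin{prop}\label{prop:split}
Let $f,h:\R^n\to\eR$ be convex and let $\bx$ minimize $f+h$. Then there is
$z\in Z_n$ with $\bx_z=\bx$ such that $\bx$ minimizes both $f-P_z$ and
$h+P_z$, and
\[
\inf(f-P_z)+\inf(h+P_z)=\inf(f+h).
\]
If $\ri\dom f\cap\ri\dom h\neq\emptyset$, the costate can be chosen ordinary.
\end{prop}

\begin{proof}
Let $(d_1,\dots,d_k;x;e)$ be the reduced list of $\bx$, and put
$\mu=\inf(f+h)$ and $D=\dom f\cap\dom h$. Since $D\in\bx$, the affine hull of
$D$ contains $M(\bx)$.

We construct affine sets $\R^n=M_0\supset M_1\supset\dots$, all containing
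$D$. Suppose that some unit vector $q_i$ parallel to $M_{i-1}$ satisfies
\[
q_i\cdot y\le q_i\cdot y'\qquad
\forall y\in M_{i-1}\cap\dom f,\ \ \forall y'\in M_{i-1}\cap\dom h.
\]
Then $y\mapsto q_i\cdot y$ is constant on the affine hull of $D$. So $q_i$ is
orthogonal to $d_1,\dots,d_k,e$, and
\begin{equation}\label{eq:signs}
q_i\cdot(y-x)\le0\ \text{ on }M_{i-1}\cap\dom f,\qquad
q_i\cdot(y-x)\ge0\ \text{ on }M_{i-1}\cap\dom h.
\end{equation}
We set $M_i=\{y\in M_{i-1}\mid q_i\cdot(y-x)=0\}$ and continue. After $l\le n$
steps no such vector exists. Write $M=M_l$ and $V=M-x$.

The convex function
\[
\rho(u):=\inf_{y\in M}\{f(y)+h(y+u)\},\qquad u\in V,
\]
has $\rho(0)=\mu$ and domain $(M\cap\dom h)-(M\cap\dom f)$. Since the
construction has stopped, this domain has no supporting hyperplane in $V$ at
$0$. Thus $0\in\ri\dom\rho$. By \cite[Theorems 7.2 and 23.4]{Roc70}, $\rho$ is
proper and has a subgradient $-p\in V$ at $0$. Let
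$z=(d_1,\dots,d_k;x;e\mid q_1,\dots,q_l;p)$. The subgradient inequality reads
\begin{equation}\label{eq:two}
(f-P_z)(y)+(h+P_z)(y')\ge\mu
\end{equation}
for $y,y'\in M$. By \eqref{eq:signs}, both $f-P_z$ and $h+P_z$ equal $+\infty$
outside $M$, so \eqref{eq:two} holds for all $y,y'$.

On $D$ the functions $f$, $h$ and $P_z$ are finite. Hence
$\alpha=\inf(f-P_z)$ and $\beta=\inf(h+P_z)$ are finite, and
$\alpha+\beta\ge\mu$. By \eqref{eq:cancel},
\[
(f-P_z-\alpha)+(h+P_z-\beta)=f+h-\alpha-\beta\le f+h-\mu .
\]
Both terms on the left are nonnegative. Therefore $\alpha+\beta=\mu$ and $\bx$
minimizes both of them.

If the relative interiors meet, we take $l=0$ and $M=\R^n$. Then
$0\in\ri\dom\rho$ by \cite[Corollary 6.6.2]{Roc70}, and the rest of the proof
is unchanged.
\end{proof}

\section{Discrete-time characteristic method}

For a convex function $\varphi:\R^n\to\eR$, define
\[
\Lambda(\varphi):=\{z\in Z_n\mid \bx_z\text{ minimizes }\varphi+P_z\}.
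\]
The ordinary points of this set form the graph of $-\partial\varphi$:
\begin{equation}\label{eq:ordinary}
(x,p)\in\Lambda(\varphi)\iff-p\in\partial\varphi(x).
\end{equation}

\begin{dfn}\label{dfn:step}
Given a Lagrangian $L$, let $\cH(L)$ be the set of pairs
$(z,z')\in Z_n\times Z_n$ for which the function
\begin{equation}\label{eq:G}
G(y,y')=L(y,y'-y)+P_z(y)-P_{z'}(y')
\end{equation}
is minimized by an extended state $\bw$ with $\pi\bw=\bx_z$ and
$\pi'\bw=\bx_{z'}$. An \emph{extended Hamiltonian trajectory} on $\iv\tau T$
is a sequence $\{z_t\}_{t=\tau}^T\subset Z_n$ such that
\[
(z_{t-1},z_t)\in\cH(L_t),\qquad\forall t\in\iv{\tau+1}T .
\]
\end{dfn}

\begin{rem}\label{rem:ham}
For ordinary points $z_t=(x_t,p_t)$, the condition
$(z_{t-1},z_t)\in\cH(L_t)$ says that $(x_{t-1},x_t)$ minimizes
$L_t(y,y'-y)+p_{t-1}\cdot y-p_t\cdot y'$. This is the Euler--Lagrange relation
$(\Delta p_t,p_t)\in\partial L_t(x_{t-1},\Delta x_t)$. By
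\cite[Theorem 37.5]{Roc70} it is equivalent to the Hamiltonian inclusion of
\cite{DHS},
\begin{equation}\label{eq:ham}
(-\Delta p_t,\Delta x_t)\in\partial H_t(x_{t-1},p_t),\qquad
H_t(x,p):=\sup_v\{p\cdot v-L_t(x,v)\},
\end{equation}
where $\partial H_t$ is the concave-convex subdifferential.

In general, $(z,z')\in\cH(L)$ splits into two conditions. The first says that
$G$ never equals $-\infty$, and it involves only the constraints:
\[
(y,v)\in\dom L,\ \ Q_z(y)\preceq0,\ \ Q_{z'}(y+v)\succeq0
\quad\Longrightarrow\quad Q_z(y)=0,\ \ Q_{z'}(y+v)=0.
\]
The second says that $\bw$ minimizes $\hat L(y,y'-y)+p\cdot y-p'\cdot y'$,
where $\hat L(y,v)$ is $L(y,v)$ plus the indicator of
$\{Q_z(y)=0,\ Q_{z'}(y+v)=0\}$. When the states are ordinary, this is
\eqref{eq:ham} for the Hamiltonian of $\hat L$.
\end{rem}

\subsection{Evolution of subgradients}

We first show that one Bellman step corresponds exactly to one extended
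Hamiltonian step.

\begin{prop}\label{prop:step}
For all convex functions $L:\R^{2n}\to\eR$ and $\varphi:\R^n\to\eR$,
\[
\Lambda(\cB_L\varphi)=\{z\in Z_n\mid (z,z')\in\cH(L)
\text{ for some }z'\in\Lambda(\varphi)\}.
\]
\end{prop}

\begin{proof}
Fix $z\in Z_n$ and consider the convex functions
\[
\Psi(y,y')=L(y,y'-y)+P_z(y)+\varphi(y'),\qquad
f(y')=\inf_y\{L(y,y'-y)+P_z(y)\}.
\]
Then $\pi\Psi=\cB_L\varphi+P_z$ and $\pi'\Psi=f+\varphi$. Given $z'\in Z_n$,
let $G$ be as in \eqref{eq:G}. Whenever $G$ and $\varphi+P_{z'}$ are bounded
below, \eqref{eq:cancel} gives
\begin{equation}\label{eq:decomp}
\Psi=G+(\varphi+P_{z'})\circ\pi'.
\end{equation}

Suppose that $(z,z')\in\cH(L)$ and $z'\in\Lambda(\varphi)$, and take $\bw$ as
in Definition~\ref{dfn:step}. Then $\bw$ minimizes both terms of
\eqref{eq:decomp}, so it minimizes $\Psi$. By Proposition~\ref{prop:lift},
$\bx_z=\pi\bw$ minimizes $\pi\Psi$. Thus $z\in\Lambda(\cB_L\varphi)$.

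Conversely, let $z\in\Lambda(\cB_L\varphi)$. By Proposition~\ref{prop:lift},
some $\bw$ with $\pi\bw=\bx_z$ minimizes $\Psi$. Take any such $\bw$. By the
same proposition, $\pi'\bw$ minimizes $f+\varphi$.
Proposition~\ref{prop:split} provides $z'\in\Lambda(\varphi)$ with
$\bx_{z'}=\pi'\bw$ such that
\[
\alpha=\inf(f-P_{z'})=\inf G\qquad\text{and}\qquad\beta=\inf(\varphi+P_{z'})
\]
are finite and add up to $\inf\Psi$. By \eqref{eq:decomp},
$G-\alpha\le\Psi-\inf\Psi$. Hence $\bw$ minimizes $G$, and $(z,z')\in\cH(L)$.
\end{proof}

We can now state the first main result.

\begin{thm}\label{thm:main}
Let $\tau\in\iv0{T-1}$ and $\xi,\eta\in\R^n$. Then
$\eta\in\partial\vartheta_\tau(\xi)$ if and only if there is an extended
Hamiltonian trajectory $\{z_t\}_{t=\tau}^T$ with
\[
z_\tau=(\xi,-\eta)\qquad\text{and}\qquad z_T\in\Lambda(g).
\]
Every such trajectory satisfies $z_t\in\Lambda(\vartheta_t)$ for all $t$.
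Moreover, if $\eta\in\partial\vartheta_\tau(\xi)$, then:
\begin{enumerate}
\item[(a)] the states can all be chosen ordinary if and only if the infimum in
\eqref{eq:P} is attained, and they can then be those of any optimal process;
\item[(b)] under \eqref{hyp:H} the costates can all be chosen ordinary, and
this choice is compatible with the one in (a).
\end{enumerate}
\end{thm}

\begin{proof}
The equivalence and the inclusions $z_t\in\Lambda(\vartheta_t)$ follow by
induction from Proposition~\ref{prop:step}, together with \eqref{eq:bellman}
and \eqref{eq:ordinary}. For (a) and (b), we inspect the choices made in the
proof of that proposition when $z=z_{t-1}$, $L=L_t$ and $\varphi=\vartheta_t$.

(a) Suppose that $z_{t-1}\in\Lambda(\vartheta_{t-1})$ has the ordinary state
$x_{t-1}$. Then $\inf\Psi=\vartheta_{t-1}(x_{t-1})$. So the ordinary point
$(x_{t-1},x_t)$ minimizes $\Psi$ if and only if
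\begin{equation}\label{eq:dpp}
\vartheta_{t-1}(x_{t-1})=L_t(x_{t-1},\Delta x_t)+\vartheta_t(x_t).
\end{equation}
An optimal process satisfies \eqref{eq:dpp} for all $t$, so we may choose
$\bw=(x_{t-1},x_t)$ at each step. Conversely, if all states of a trajectory
are ordinary, then $\bw=(x_{t-1},x_t)$ at each step, and $\bw$ minimizes
$\Psi$. Summing \eqref{eq:dpp} shows that $\{x_t\}$ is optimal.

(b) Let $C_t=\{(y,y')\mid(y,y'-y)\in\dom L_t\}$, so that
$(\bar x_{t-1},\bar x_t)\in\ri C_t$. We have
\[
\dom\vartheta_{t-1}=\pi\big(C_t\cap(\R^n\times\dom\vartheta_t)\big).
\]
Backward induction and \cite[Theorems 6.5 and 6.6]{Roc70} give
$\bar x_t\in\ri\dom\vartheta_t$ for all $t$. If the costate of $z_{t-1}$ is
ordinary, then $\dom f=\pi'(C_t)$, whose relative interior also contains
$\bar x_t$. Proposition~\ref{prop:split} then yields an ordinary costate at
time $t$, whichever $\bw$ was chosen.
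\end{proof}

\begin{rem}\label{rem:recover}
Under \eqref{hyp:Hd}, the infimum in \eqref{eq:P} is attained whenever it is
finite \cite[Proposition 2.6]{DHS}. By Remark~\ref{rem:ham},
Theorem~\ref{thm:main} thus contains \cite[Theorem 3.2]{DHS}. Note also that
the proof of Theorem~\ref{thm:main} uses only the convexity of the data. It
needs neither properness nor lower semicontinuity.
\end{rem}

\subsection{When ordinary trajectories suffice}

Say that a problem is \emph{regular at time $\tau$} if, whenever
$\eta\in\partial\vartheta_\tau(\xi)$, there is a solution of \eqref{eq:ham}
with $(x_\tau,p_\tau)=(\xi,-\eta)$ and $-p_T\in\partial g(x_T)$. Regularity
for all terminal costs is governed by the convex sets
\[
Y(L):=\{y+v\mid(y,v)\in\dom L\},\qquad
\Pi(L):=\{p\mid(w,p)\in\dom L^*\text{ for some }w\}.
\]

\begin{prop}\label{prop:open}
The problem is regular at time $T-1$ for every proper, convex and l.s.c.\ $g$
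if and only if $Y(L_T)$ and $\Pi(L_T)$ are open. If $Y(L_t)$ and $\Pi(L_t)$
are open for all $t\in\iv{\tau+1}T$, then it is regular at time $\tau$ for
every such $g$.
\end{prop}

\begin{proof}
Assume that the sets are open for $t\in\iv{\tau+1}T$, and let
$\eta\in\partial\vartheta_\tau(\xi)$. The open set $Y(L_t)=\pi'(C_t)$ meets
$\dom\vartheta_t$, so it meets $\ri\dom\vartheta_t$. As in the proof of
Theorem~\ref{thm:main}(b), the costates can be chosen ordinary, compatibly
with (a). It remains to show that \eqref{eq:P} has a minimizer.

Take a trajectory with ordinary costates $p_t$. The functions
\[
G_t(y,y')=L_t(y,y'-y)+p_{t-1}\cdot y-p_t\cdot y'
\qquad\text{and}\qquad g(y)+p_T\cdot y
\]
are bounded below. In particular $p_t\in\Pi(L_t)$, so $\Pi(L_t)$ contains the
vertices of a small cube centered at $p_t$. Fenchel's inequality at these
vertices gives $G_t(y,y')\ge c|y'|-C(1+|y|)$ for some $c,C>0$. The cost of a
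process starting at $\xi$ equals
\[
\sum_{t=\tau+1}^TG_t(x_{t-1},x_t)+\big(g(x_T)+p_T\cdot x_T\big)-p_\tau\cdot\xi .
\]
On a sublevel set of the cost every term is bounded above. Hence
$x_{\tau+1},\dots,x_T$ are bounded there, one after the other. The cost is
l.s.c., so it attains its infimum.

Now suppose that $y_0\in Y(L_T)$ is not an interior point. Take $q\ne0$ with
$q\cdot(y-y_0)\le0$ on $Y(L_T)$. Let $g(y_0+sq)=-\sqrt s$ for $s\geq0$, and
$g=+\infty$ off this ray. Then $\vartheta_{T-1}(y)=L_T(y,y_0-y)$ is proper, so
it has a subgradient at some point. An ordinary trajectory would have to end
at $y_0$, where $\partial g$ is empty.

Finally, suppose that $(w,\bar p)\in\dom L_T^*$ and that $\bar p$ is not
interior to $\Pi(L_T)$. Take $d\neq0$ with $d\cdot(p-\bar p)\le0$ on
$\Pi(L_T)$, and let $g(y)=\exp(-d\cdot y)-\bar p\cdot y$. Then
$\vartheta_{T-1}\not\equiv+\infty$ and
$\vartheta_{T-1}(y)\ge(w-\bar p)\cdot y-L_T^*(w,\bar p)$, so again
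$\vartheta_{T-1}$ has a subgradient. Transversality forces
$p_T=\bar p+\exp(-d\cdot x_T)\,d\notin\Pi(L_T)$, whereas the Euler--Lagrange
relation forces $p_T\in\Pi(L_T)$.
\end{proof}

\subsection{The optimal dimension of the phase space}

One may hope that a different one-step relation would work on $\R^{2n}$, or at
least on a space of smaller dimension than $Z_n$. To rule this out, we keep
only the general form of a characteristic method.

\begin{dfn}\label{dfn:scheme}
A \emph{semialgebraic characteristic method} for problems in $\R^n$ consists
of a semialgebraic set $Z$ and of three maps
\[
(\xi,\eta)\mapsto I(\xi,\eta)\subset Z,\qquad
L\mapsto R(L)\subset Z\times Z,\qquad g\mapsto S(g)\subset Z,
\]
defined for proper, convex and l.s.c.\ $L$ and $g$, that send semialgebraic
families to semialgebraic families. For $R$, this means that
$\{(\theta,z,z')\mid(z,z')\in R(L^\theta)\}$ is semialgebraic whenever
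$\{(\theta,y,v,r)\mid L^\theta(y,v)\le r\}$ is. The requirement on $I$ and $S$
is analogous.

The method is \emph{exact} if, for every problem satisfying \eqref{hyp:A}, we
have $\eta\in\partial\vartheta_\tau(\xi)$ precisely when there are
$z_\tau,\dots,z_T\in Z$ with
\[
z_\tau\in I(\xi,\eta),\qquad
(z_{t-1},z_t)\in R(L_t)\ \ \forall t\in\iv{\tau+1}T,\qquad z_T\in S(g).
\]
\end{dfn}

The semialgebraic requirement holds for any rule written as a first-order
formula in the data. This includes rules built from conjugates,
subdifferentials, normal cones, closures and limits. Some requirement of this
kind is needed for dimension to matter, since $Z_n$ is in bijection with $\R$.

\begin{thm}\label{thm:dim}
For $n\ge2$, the smallest dimension of the phase space of an exact
semialgebraic characteristic method for problems in $\R^n$ is
\[
\frac{n(n+1)}2+2,
\]
and it is attained by $Z_n$. In particular, no such method has phase space
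$\R^{2n}$. The lower bound holds even if exactness is required only for $T=2$.
\end{thm}

\begin{proof}
\emph{Step 1: the upper bound.}
Take $I(\xi,\eta)=\{(\xi,-\eta)\}$, $R=\cH$ and $S=\Lambda$. This method is
exact by Theorem~\ref{thm:main}. Reduced lists have bounded length, and
\eqref{eq:filter} is a first-order formula. By uniqueness of reduced lists,
the conditions $\pi\bw=\bx_z$ and $\pi'\bw=\bx_{z'}$ are decided by the
Gram--Schmidt process. So the method is semialgebraic.

The set $Z_n$ is a finite disjoint union of semialgebraic pieces, indexed by
$(k,|e|,l)$. A point of a piece consists of $r=k+|e|+l\le n$ orthonormal
vectors, a point $x$ in a space of dimension $n-k$, and a vector $p$ in a
space of dimension $n-l$. The dimension of the piece is therefore
\[
\sum_{i=1}^r(n-i)+2n-k-l=2n+|e|+\sum_{i=1}^r(n-i-1)
\le2n+1+\frac{(n-1)(n-2)}2.
\]
The right-hand side equals $n(n+1)/2+2$. Equality holds for $|e|=1$ and
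$r=n-1$.

\medskip
\emph{Step 2: an auxiliary function.}
For each $m\geq0$ there is a proper, convex, l.s.c.\ and semialgebraic
function $\phi_m$ on $\R^m$ such that
\begin{equation}\label{eq:phi}
\dom\phi_m=\{a\succeq0\},\qquad\phi_m(0)=0,\qquad
\lim_{\lambda\downarrow0}\frac{\phi_m(\lambda a)}\lambda=-\infty
\quad\forall a\succ0.
\end{equation}
Let $\phi_0=0$ on $\R^0=\{0\}$. For $(r,a)\in\R\times\R^{m-1}$, let
$\phi_m(r,a)=+\infty$ if $r<0$, and
\[
\phi_m(r,a)=\sup_{q\in\R^{m-1}}\{q\cdot a-\phi_{m-1}^*(q)-r|q|^2\}-\sqrt r
\qquad\text{if }r\geq0.
\]
The supremum is convex and l.s.c.\ in $(r,a)$ and never equals $-\infty$. For
$r=0$ it equals $\phi_{m-1}(a)$. For $r>0$ it is at most $|a|^2/(4r)$, because
$\phi_{m-1}^*\geq-\phi_{m-1}(0)=0$. Hence
$\phi_m(\lambda r,\lambda a)\le\lambda|a|^2/(4r)-\sqrt{\lambda r}$ for
$r,\lambda>0$, and \eqref{eq:phi} follows by induction. From now on $m=n-2$ and
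$\phi=\phi_m$.

\medskip
\emph{Step 3: a family of problems.}
Let $\mathbf 1=(1,\dots,1)$. Let $\Theta$ be the set of lists
$\theta=(u_1,\dots,u_n,x,p)$ in which $(u_1,\dots,u_n)$ is a positively
oriented orthonormal basis with $\mathbf 1\cdot u_i>0$ for all $i$,
$x\in\R^n$, and $p\in\spn\{u_{n-1},u_n\}$. The admissible bases form a
nonempty open subset of $SO(n)$. So $\Theta$ is semialgebraic and
\[
\dim\Theta=\frac{n(n-1)}2+n+2=\frac{n(n+1)}2+2.
\]
Denote by $(a_\theta(y),b_\theta(y),c_\theta(y))\in\R^m\times\R\times\R$ the
coordinates of $y-x$ in the basis $(u_i)$, and let
$K_\theta=\R_+u_{n-1}+\R_+u_n$. Every nonzero $v\in K_\theta$ satisfies
$\mathbf 1\cdot v>0$. Define
\begin{align*}
L_1^\theta(y,v)&=s+\phi(a_\theta(y+v))+p\cdot(y+v)
&&\text{if }v=x+su_{n-1}\text{ with }s\ge0,\\
L_2^\theta(y,v)&=\phi(-a_\theta(y))-p\cdot y
&&\text{if }v_1>0,\ v_1b_\theta(y)\ge1,\ c_\theta(y)\ge0,
\end{align*}
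and let both be $+\infty$ otherwise. Here $v_1$ is the first coordinate of
$v$. These are semialgebraic families of proper, convex and l.s.c.\ functions.

Let $\theta'=(u_1',\dots,u_n',x',p')$ be a second element of $\Theta$.
Consider the problem with $T=2$, Lagrangians $L_1^\theta$ and $L_2^{\theta'}$,
and $g=0$. Write $\theta\rhd\theta'$ if $0\in\partial\vartheta_0(0)$ for this
problem. By \eqref{eq:bellman},
\[
\vartheta_0(\xi)=\inf_{s\ge0}\{s+\psi(\xi+x+su_{n-1})\},\qquad
\psi=\phi\circ a_\theta+\kappa,
\]
where
\[
\kappa(y)=\phi(-a_{\theta'}(y))+(p-p')\cdot y
+\delta_{\{b_{\theta'}>0,\ c_{\theta'}\ge0\}}(y).
\]
We have $\inf\vartheta_0=\inf\psi=:\mu$. So $\theta\rhd\theta'$ if and only if
$\mu$ is finite and
\begin{equation}\label{eq:seq}
\psi(y_j)\to\mu\quad\text{for some points }y_j=x+s_ju_{n-1}
\text{ with }s_j\ge0,\ s_j\to0.
\end{equation}
If $\theta'=\theta$, then $\psi$ is the indicator of
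$\{a_\theta=0,\ b_\theta>0,\ c_\theta\ge0\}$. Hence $\theta\rhd\theta$.

\medskip
\emph{Step 4: if $\theta\rhd\theta'$ and $\theta'\rhd\theta$, then
$\theta=\theta'$.}
We first show that
\begin{equation}\label{eq:lexneg}
a_\theta(y)\preceq0,\qquad\forall y\in\dom\kappa .
\end{equation}
Since $a_\theta(y_j)=0$, we have $\kappa(y_j)=\psi(y_j)$. For
$y\in\dom\kappa$ and $\lambda\in(0,1)$, convexity of $\kappa$ gives
\[
\mu\le\psi((1-\lambda)y_j+\lambda y)
\le\phi(\lambda a_\theta(y))+(1-\lambda)\psi(y_j)+\lambda\kappa(y).
\]
Letting $j\to\infty$ yields $\phi(\lambda a_\theta(y))/\lambda\ge\mu-\kappa(y)$.
By \eqref{eq:phi}, this excludes $a_\theta(y)\succ0$.

Next we prove, by induction on $i\le m$, that $u_i=u_i'$ and
$u_i\cdot(x'-x)=0$. Assume this for all indices smaller than $i$, and consider
the cone
\[
\Gamma=\{v\in\spn\{u_i',\dots,u_n'\}\mid
u_i'\cdot v<0,\ u_{n-1}'\cdot v>0,\ u_n'\cdot v>0\}.
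\]
For $v\in\Gamma$, the point $x'+v$ lies in $\dom\kappa$, and the first $i-1$
entries of $a_\theta(x'+v)$ vanish. By \eqref{eq:lexneg},
$u_i\cdot(x'-x)+u_i\cdot v\le0$. Since $\Gamma$ is a cone, it follows that
$u_i\cdot(x'-x)\le0$ and that $u_i\cdot v\le0$ on the closure of $\Gamma$.
This closure contains $u_{n-1}'$, $u_n'$ and $\pm u_j'$ for $i<j\le m$. In
addition, $u_i$ is orthogonal to $u_j'=u_j$ for $j<i$. With
$\alpha=u_i\cdot u_i'\le1$, we conclude that
\[
u_i=\alpha u_i'-w'\quad\text{for some }w'\in K_{\theta'}.
\]
By symmetry, $u_i'\cdot(x-x')\le0$ and $u_i'=\alpha u_i-w$ for some
$w\in K_\theta$. Adding the two identities gives
\[
(1-\alpha)(u_i+u_i')+w+w'=0.
\]
Taking the inner product with $\mathbf 1$ forces $\alpha=1$. So $u_i=u_i'$,
and then $u_i\cdot(x'-x)=0$. This completes the induction.

We now have $a_\theta=a_{\theta'}$. Hence $\psi(y)=(p-p')\cdot y$ on
$x'+K^\circ$ and $\psi=+\infty$ elsewhere, where
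\[
K^\circ=\{bu_{n-1}'+cu_n'\mid b>0,\ c\ge0\}.
\]
By \eqref{eq:seq}, $y_j\in x'+K^\circ$ for large $j$, so $x-x'\in K_{\theta'}$.
By symmetry $x'-x\in K_\theta$. The inner product with $\mathbf 1$ gives
$x=x'$.

It follows that $s_ju_{n-1}\in K^\circ$ for large $j$. Thus
$u_{n-1}\cdot u_{n-1}'>0$ and $u_{n-1}\cdot u_n'\ge0$, and by symmetry
$u_{n-1}'\cdot u_n\ge0$. The pairs $(u_{n-1},u_n)$ and $(u_{n-1}',u_n')$ are
equally oriented orthonormal bases of the same plane, so
$u_{n-1}\cdot u_n'=-u_{n-1}'\cdot u_n$. Both products therefore vanish, and
the two bases coincide.

Finally, \eqref{eq:seq} gives $\mu=(p-p')\cdot x$, so $(p-p')\cdot v\ge0$ for
all $v\in K_\theta$. The reverse inequality holds by symmetry. Since $p-p'$
lies in the span of $K_\theta$, we obtain $p=p'$.

\medskip
\emph{Step 5: the lower bound.}
Let $(Z,I,R,S)$ be a semialgebraic characteristic method that is exact for
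$T=2$. Set
\begin{align*}
E_\theta&=\{z\in Z\mid(z_0,z)\in R(L_1^\theta)\text{ for some }z_0\in I(0,0)\},\\
F_\theta&=\{z\in Z\mid(z,z_2)\in R(L_2^\theta)\text{ for some }z_2\in S(0)\}.
\end{align*}
By exactness, $E_\theta\cap F_{\theta'}\ne\emptyset$ if and only if
$\theta\rhd\theta'$. The sets $W_\theta=E_\theta\cap F_\theta$ are thus
nonempty by Step~3 and pairwise disjoint by Step~4. The set
$\{(z,\theta)\mid z\in W_\theta\}$ is semialgebraic, and it is the graph of a
map from a subset of $Z$ onto $\Theta$. Therefore $\dim Z\ge\dim\Theta$.
\end{proof}

\section{Examples}\label{sec:examples}

We give two problems that have no ordinary characteristics and exhibit their
extended ones. We then apply the method to scenario trees.

\subsection{Linear-Quadratic problems with state constraints}

Consider the dynamics $\Delta x_t=A_tx_{t-1}+B_tu_t+c_t$, a convex stage cost
$\ell_t(x_{t-1},u_t)$ and a convex constraint $(x_{t-1},u_t)\in\Omega_t$. The
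Lagrangian
\[
L_t(y,v)=\inf\{\ell_t(y,u)\mid(y,u)\in\Omega_t,\ v=A_ty+B_tu+c_t\}
\]
is convex. By Remark~\ref{rem:recover}, Theorem~\ref{thm:main} applies with no
further condition. This covers the Linear-Quadratic problems and the problems
with mixed constraints in \cite[Section 4]{DHS}, without the rank,
compactness, coercivity or Slater conditions used there.

Extended costates are needed even for positive definite costs. Let $n=2$ and
$T=1$, let $U$ be the closed unit disc centered at $(1,1)$, and take
\[
L_1(y,v)=\tfrac12|y|^2+\tfrac12|y+v|^2+\delta_U(y+v),\qquad
g(y)=\tfrac12|y|^2+\delta_{\{y_1\le0\}}(y).
\]
The only feasible terminal state is $\bar x=(0,1)$, so
$\vartheta_0(\xi)=\frac12|\xi|^2+1$. The Euler--Lagrange relation requires the
second coordinate of the terminal costate to be $1$, and transversality
requires it to be $-1$. So there is no ordinary characteristic.

Now let $z_0=(\xi,-\xi)$, and let $z_1$ have the ordinary state $\bar x$, with
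$l=1$, $q_1=(-1,0)$ and $p=(0,-1)$. Then $g+P_{z_1}$ equals
$\frac12y_2^2-y_2+1$ on the line $y_1=0$ and $+\infty$ elsewhere. Hence
$z_1\in\Lambda(g)$. The function \eqref{eq:G} equals $+\infty$ unless
$y'=\bar x$, and it is minimized at $(\xi,\bar x)$. So $(z_0,z_1)$ is an
extended Hamiltonian trajectory, and it carries the gradient
$\nabla\vartheta_0(\xi)=\xi$.

\subsection{A problem with a duality gap and no minimizer}

Let $n=2$ and $T=1$. We use a textbook function for producing duality gaps:
\begin{align*}
L_1(y,v)&=\tfrac12|y|^2+\exp(-y_2-v_2)+\delta_{\{0\}}(y_1+v_1),\\
g(y)&=\exp(-\sqrt{y_1y_2})\ \text{ on }\R^2_+,\qquad
g=+\infty\ \text{ elsewhere}.
\end{align*}
Then $\vartheta_0(\xi)=\frac12|\xi|^2+1$, and the infimum is never attained.
The dual value function of \cite{DHS} is
\[
\omega_0(\eta)=\inf_{p\in\R^2}\{L_1^*(p+\eta,p)+g^*(-p)\}.
\]
The expression in braces is finite only for $p\in\R_+\times\{0\}$, where it
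equals $\frac12|\eta|^2$. Thus $\omega_0=\vartheta_0^*+1$, and the conjugacy
on which the proof in \cite{DHS} rests fails at every point.

Let $z_0=(\xi,-\xi)$ and $z_1=(d_1;0;0\mid q_1;0)$, with $d_1=(0,1)$ and
$q_1=(1,0)$. The function $g+P_{z_1}$ equals $1$ on $\R_+d_1$ and $+\infty$
elsewhere, so $z_1\in\Lambda(g)$. The function \eqref{eq:G} is minimized by
$\bw=\langle(0,d_1);(\xi,0);0\rangle$. Again the gradient of $\vartheta_0$ is
carried by an extended Hamiltonian trajectory.

\subsection{Stochastic problems on a scenario tree}

Consider a finite scenario tree. Each node $\sigma$ other than the root
carries a convex Lagrangian $L_\sigma$, and each leaf carries a convex
terminal cost. We multiply each cost by the probability of its node. The
cost-to-go $\vartheta_\nu$ is the terminal cost if $\nu$ is a leaf. Otherwise
\[
\vartheta_\nu=\sum_\sigma\cB_{L_\sigma}\vartheta_\sigma,
\]
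where $\sigma$ ranges over the children of $\nu$. The same phase space $Z_n$
serves at every node, whatever the number of scenarios.

\begin{prop}
Let $\nu$ be a node that is not a leaf. Then $z\in\Lambda(\vartheta_\nu)$ if
and only if, for each child $\sigma$, there is a pair
$(z_\sigma,z_\sigma')\in\cH(L_\sigma)$ with $\bx_{z_\sigma}=\bx_z$ and
$z_\sigma'\in\Lambda(\vartheta_\sigma)$, and these pairs satisfy
\[
N:=P_z+\sum_\sigma(-P_{z_\sigma})\ge0.
\]
For ordinary costates the last condition reads $p=\sum_\sigma p_\sigma$.
\end{prop}

\begin{proof}
Put $\varphi_\sigma=\cB_{L_\sigma}\vartheta_\sigma$. By
Proposition~\ref{prop:step}, a suitable $z_\sigma'$ exists exactly when
$z_\sigma\in\Lambda(\varphi_\sigma)$. The function $N$ is finite precisely on
an affine set containing $M(\bx_z)$. It is affine on that set and vanishes at
the point $x$ of the list $z$. So if $N$ is bounded below, it takes only the
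values $0$ and $+\infty$.

Suppose that $\bx_z$ minimizes $P_z+\sum_\sigma\varphi_\sigma$. Apply
Proposition~\ref{prop:split} once for each child, with $h=\varphi_\sigma$ and
with $f$ the sum of the other terms. Each application yields
$z_\sigma\in\Lambda(\varphi_\sigma)$ and replaces $\varphi_\sigma$ by
$-P_{z_\sigma}$ in the sum. In the end $\bx_z$ minimizes $N$, so $N\ge0$.

Conversely, take a point where $P_z+\sum_\sigma\varphi_\sigma<+\infty$. There
each $P_{z_\sigma}>-\infty$, because $\varphi_\sigma+P_{z_\sigma}$ is bounded
below. So $N<+\infty$ at this point, which forces $N=0$ with all its terms
finite. It follows that
\[
P_z+\sum_\sigma\varphi_\sigma\ge\sum_\sigma(\varphi_\sigma+P_{z_\sigma})
\]
everywhere, with equality on $M(\bx_z)\in\bx_z$. Since $\bx_z$ minimizes the
right-hand side, it minimizes the left-hand side.
\end{proof}

\section{Conclusion}

The characteristic method holds for every discrete-time convex Bolza problem
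once each phase point may carry at most $n$ additional orthonormal vectors.
The qualification conditions of \cite{DHS} serve to make these vectors
unnecessary. In general they cannot be avoided: for $n\ge2$, every exact
semialgebraic method needs a phase space of dimension at least $n(n+1)/2+2$,
and $Z_n$ attains this bound.

Our arguments rely on induction on the dimension and on the discreteness of
time. They do not cover the general probability spaces of \cite{ADH} or the
continuous-time problems of \cite{HerWol19,RocWol00}, and we leave open
whether a similar extension exists in those settings.

\end{document}
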